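# ASYMPTOTICALLY EFFICIENT ESTIMATION OF ONE CHANGE POINT AMONG MANY

Claude

*Autonomous unpublished manuscript*

Suppose that the distribution of a sequence of observations is replaced at the epochs of an unobserved renewal process, whose gaps have mean $m$ and variance $v$. The successive distributions are drawn independently, and their order is known. We estimate the time of one specified change when the gap law is fixed and the changes become small. The local experiments converge to the Brownian experiment of a single isolated change, with information $2\varepsilon m^2/v$ per observation, where $\varepsilon$ is the mean $\chi^2$ distance of the distributions from their mixture. We assume gaps with span one and six moments, bounded likelihood ratios, $\chi^2$ distances that are uniformly $O(\varepsilon)$, and a sample much longer than $\varepsilon^{-2}$. This yields the exact local asymptotic minimax risk. If the distributions are finitely many members of an unknown regular one-dimensional family, that risk can be approached arbitrarily closely without knowing the family. For equidistant signals in white noise with exponential gaps, the equivalence to an isolated change is exact.

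*Key words and phrases.* Multiple change points, limit of experiments, adaptive estimation, directed polymer.

**1. Introduction.** Suppose that integers $\dots<\tau_{-1}<\tau_0=\theta<\tau_1<\cdots$ divide time into segments $I_k=(\tau_k,\tau_{k+1}]$ with i.i.d. lengths $g_k$. Segment $k$ carries a mark $a_k$. The marks are i.i.d. with law $\pi$ and independent of the lengths; neighboring marks may coincide. Given all these variables, the $X_i$ are independent and $X_i\sim F_{a_k}$ for $i\in I_k$. We observe the marks and $X_{-n},\dots,X_n$, but none of the $\tau_k$, and we wish to estimate $\theta$. This is the problem of timing one event in a noisy record of a known sequence of events.

Let $\mathcal R(J)$ be the experiment with parameter $x\in\mathbb R$ and observation
$$dY(t)=J^{1/2}\,1(t>x)\,dt+dW(t),\qquad t\in\mathbb R .$$
Ritov (1990) showed that this is the limit experiment for one small change in a regular family, and that its efficiency bound can be attained when the family is unknown. Its minimax quadratic risk is $16\zeta(3)/J^2$ [Rubin and Song (1995)].

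Results on locating several changes usually require segments long enough for each change to be seen separately [e.g., Bai and Perron (1998) and Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023)]. In our problem the information in a whole segment tends to zero. We show that the limit is nevertheless Ritov's experiment. For a regular family, its information is
$$\frac{\text{average information of an isolated change}}{\text{squared coefficient of variation of the gaps}} .$$
Thus crowding costs nothing when the standard deviation of the gaps equals their mean, and it helps when they are more regular. I know of no earlier efficiency bound in this regime.

The closest work concerns hidden paths. Yao (1985) estimated the state of a noisy two-state signal, and Arias-Castro, Candès, Helgason and Zeitouni (2008) studied the detection of a path in independent noise. Hwa and Lässig (1996) related sequence alignment to directed polymers, and Kim and Lamacraft (2024) studied the posterior of a hidden random walk as a planted polymer.

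Several tools are borrowed. The reversibility argument in Lemma 1 is that of O'Connell and Yor (2001), and the joining of two stationary laws there resembles the shock measures of Balázs (2001). The scaling is that of Alberts, Khanin and Quastel (2014), although our disorder is not independent. We identify likelihood ratios by matching second moments, as in Janson (1995), and describe their limits by random shifts, as in Shamov (2016). Lemma 4 is a filter stability statement [cf. van Handel (2009)].

Section 2 solves a special case exactly. Section 3 uses it to find the general limit. Section 4 gives the efficiency bound, and Section 5 treats an unknown family.

**2. An exact case.** Let $\mu_0,\dots,\mu_N$ be known vectors with $|\mu_i-\mu_j|=\Delta>0$ for all $i\ne j$. In the following theorem $\tau_1<\dots<\tau_N$ are real, $\tau_0=-\infty$ and $\tau_{N+1}=\infty$.

THEOREM 1. *Observe $dY=\mu_j\,dt+dW$ on $(\tau_j,\tau_{j+1}]$, $0\le j\le N$. Suppose that the gaps between $\tau_1,\dots,\tau_N$ are independent exponential variables with arbitrary known rates. For every $N$ and $1\le k\le N$, the experiment with parameter $\tau_k$ is equivalent to $\mathcal R(\Delta^2)$.*

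We first prove a one-sided version.

LEMMA 1. *Let $\tau_0=x$, let $\tau_{j+1}-\tau_j$, $0\le j<N$, be independent exponential variables, and let $\tau_{N+1}=\infty$. The experiment with parameter $x$ and observations*
$$dY_j=\sigma1(\tau_j<t\le\tau_{j+1})\,dt+dW_j,\qquad 0\le j\le N,$$
*is equivalent to $\mathcal R(\sigma^2)$.*

PROOF. Rescale so that $\sigma=1$, and set $Y_j(0)=0$. First take $N=1$, with rate $\lambda$. Put $S=Y_0-Y_1$ and
$$U(t)=\int_t^\infty e^{S(y)-S(t)-\lambda(y-t)}dy,\qquad \ell=\log U,\qquad \hat Y=Y_1-\ell+\ell(0).$$
Let $P^*$ be the law of the data when $\tau_0=\tau_1=0$. Integrating the Cameron–Martin formula over the gap gives
$$\frac{dP_x}{dP^*}=\lambda U(0)\,e^{-\hat Y(x)+x/2}.\tag{1}$$
Hence $\hat Y$ is sufficient. We claim that it has the law of the observation in $\mathcal R(1)$.

For $\alpha\in\{0,1\}$, let $Q_\alpha$ give $Y_0$ drift $0$ and $Y_1$ drift $\alpha$ on the whole line. Pathwise,
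$$d\ell=(\lambda-e^{-\ell})\,dt-dS .$$
Under $Q_\alpha$, therefore, $\ell(-t)$ is a stationary diffusion with drift $e^{-\ell}-\lambda-\alpha$ and infinitesimal variance 2. Its invariant density is proportional to $\exp\{-e^{-\ell}-(\lambda+\alpha)\ell\}$, so $1/U(0)$ is Gamma$(\lambda+\alpha)$. This diffusion is reversible. It follows that
$$\sqrt2\,dW^*=d\ell-(e^{-\ell}-\lambda-\alpha)\,dt=2\,d\ell+dS+\alpha\,dt$$
defines a Brownian motion whose increments after 0 are independent of $U(0)$. Now
$$2\,d\hat Y=d(Y_0+Y_1)+\alpha\,dt-\sqrt2\,dW^*,$$
and $Y_0+Y_1$ is independent of $S$. Thus, under $Q_\alpha$, $\hat Y$ is a Brownian motion with drift $\alpha$, and its restriction to $[0,\infty)$ is independent of $U(0)$.

On $[0,\infty)$, $P^*$ agrees with $Q_1$. By (1), $P_0$ is obtained from $P^*$ by weighting with $\lambda U(0)$. This changes the law of $1/U(0)$ from Gamma$(\lambda+1)$ to Gamma$(\lambda)$. The three objects $U(0)$, $\hat Y|_{[0,\infty)}$ and $(Y_0,Y_1)|_{(-\infty,0]}$ remain independent, and the last two keep their laws.

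The first and third objects determine $\hat Y|_{(-\infty,0]}$, and they now have their $Q_0$ law. So under $P_0$, $\hat Y$ is a Brownian motion with drift $1(t>0)$. Translation proves the claim for every $x$.

For general $N$, condition on $\tau_0,\dots,\tau_{N-1}$. The pair $(Y_{N-1},Y_N)$ is independent of the other coordinates and forms the experiment just treated, with parameter $\tau_{N-1}$. Replacing the pair by its sufficient statistic reduces $N$ by one. $\square$

PROOF OF THEOREM 1. After an isometry and the addition or removal of ancillary coordinates, $\mu_j=\sigma e_j$, with orthonormal $e_j$ and $\sigma^2=\Delta^2/2$. The coordinates $j\ge k$ form the experiment of Lemma 1. The others form an independent one in reversed time. Finally, $\mathcal R(\sigma^2)\otimes\mathcal R(\sigma^2)$ is equivalent to $\mathcal R(2\sigma^2)$. $\square$

**3. The limit experiment.** We return to the model of Section 1. The $F_a$ depend on $n$, and $P_\theta$ denotes the joint law of the marks and the observations. Write
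$$\bar F=\int F_a\,d\pi(a),\qquad \frac{dF_a}{d\bar F}(x)=1+H(a,x),\qquad \varepsilon=\varepsilon_n=\iint H^2\,d\bar F\,d\pi .$$
The kernel $H$ has mean zero in each variable. The letter $C$ denotes constants that do not depend on $n$.

ASSUMPTION 1. The law of the positive integer $g_k$ is fixed. It has mean $m$, variance $v>0$, maximal span one and a finite sixth moment.

ASSUMPTION 2. $H\le C$, and $\int H(a,x)^2d\bar F(x)\le C\varepsilon$ for all $a$.

ASSUMPTION 3. $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$.

If $\pi$ is a fixed law on a finite set, Assumption 2 holds automatically, and the $F_a$ need no regularity. Define
$$J_n=2\varepsilon_n m^2/v .$$

THEOREM 2. *Suppose Assumptions 1–3 hold. Let $\theta_{n1},\dots,\theta_{nq}$ be integers with $J_n\theta_{nj}\to t_j$. Then $(P_{\theta_{nj}})_{j\le q}$ converges, in Le Cam's sense, to $\mathcal R(1)$ restricted to $t_1,\dots,t_q$. In particular, under $P_0$,*
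$$\big(dP_{\theta_{nj}}/dP_0\big)_{j\le q}\ \Rightarrow\ \big(e^{W(t_j)-|t_j|/2}\big)_{j\le q}.$$

For a finite decision set and nonnegative losses $c_{jd}$, let $\Phi(p)=\min_d\sum_jc_{jd}p_j$. An experiment $\mathcal E$ with densities $p_j$ has Bayes risk $r(\mathcal E)=\int\Phi(p_1,\dots,p_q)$. Convergence of experiments is equivalent to convergence of all these risks, and it is preserved by products [Le Cam (1986)]. The function $\Phi$ is Lipschitz and positively homogeneous.

We shall trap both our model and the model of Lemma 1 between two auxiliary experiments. Let $\xi$ be white noise on $(0,\infty)\times\mathbb R$. Let $B$ be an independent Brownian motion started at the parameter $x$, with transition density $p_t$. For rectangles $A$, put
$$M_B(A)=\int1\{(t,B_t)\in A\}\,dt,\qquad \mathcal Y(A)=\xi(A)+M_B(A).$$
In $\mathcal L_T$ we observe $\mathcal Y(A)$ for the rectangles with compact closure in $(0,T)\times\mathbb R$. In $\mathcal U_T$ we also observe $B_T$. The products $\mathcal L_T^2$ and $\mathcal U_T^2$ are the corresponding two-sided experiments, on $0<|t|<T$.

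The appropriate units are
$$b=\frac{v}{\varepsilon m^2}=\frac2{J_n},\qquad \nu=\frac{b^2}{v},\qquad N=[T\nu].$$
Thus $b\asymp\varepsilon^{-1}$, $\nu\asymp\varepsilon^{-2}$ and $\varepsilon m^2\nu=b$. The local parameter is $x=\theta/b$, and the scaled path is $k/\nu\mapsto(\tau_k-km)/b$. Set
$$A_n=\{(k,i):(k/\nu,(i-km)/b)\in A\},\qquad M_n(A)=\frac{|\{(k,i)\in A_n:i\in I_k\}|}{m\nu}.$$
We use the same notation for standard exponential gaps. In that case $i$ is real and is measured by length.

By the moment assumption, there is $D=D_n\to\infty$ with
$$\varepsilon D^3\to0,\qquad \nu P(g_0>D)\to0 .$$
A *pinned path* is one conditioned on $\tau_0$ and $\tau_N$, and also on $\tau_{-N}$ in the two-sided case, where the scaled values of these pins converge. The local limit theorem gives two standard facts.

(a) The scaled path converges to a Brownian bridge between successive pins [Liggett (1968)].

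(b) For $\delta>0$, any $(1-\delta)N$ of the gaps on one side have joint density at most $C_\delta$ with respect to their i.i.d. law.

By (b), all gaps between the pins are at most $D$ with probability tending to one. We include this event in the conditioning. This changes laws by $o(1)$ in total variation and preserves (a) and (b).

LEMMA 2. *Take two independent pinned paths with the same outer pins, and let $B,B'$ be their limits. Put*
$$\Omega=\sum_k|I_k\cap I_k'|,\qquad V=\sum_{k,l}\binom{|I_k\cap I_l'|}{2},\qquad \psi_\delta(y)=\delta^{-1}(1-|y|/\delta)_+ .$$

(i) *The $M_n(A)$ converge jointly in law to the $M_B(A)$.*

(ii) *If $\tau_0=\tau_0'$, then $\varepsilon\Omega$ converges in law to the local time $\Lambda=\lim_{\delta\to0}\int\psi_\delta(B_t-B_t')\,dt$, and $Ee^{p\varepsilon\Omega}$ is bounded for every $p$.*

(iii) *In the two-sided lattice case, $V/\nu$ converges in probability to a constant that depends only on $T$ and the gap law. Also $V\le\sum g_k^2$, and $E\exp(p\sum g_k^2/\nu)$ is bounded for every $p$.*

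PROOF. Part (i) follows from (a), because $D/b\to0$, $\tau_{[t\nu]}/(m\nu)\to t$ uniformly in probability, and $M_B$ gives no mass to the boundary of a rectangle.

For (ii), by (b) and Hölder's inequality, we may treat half of a bridge at a time, read from its pin, as if the gaps were i.i.d. Let $S_k=\tau_k-\tau_k'$ and $\omega_k=|I_k\cap I_k'|\wedge D$. Given the earlier gaps, $\omega_k$ has mean $\varphi_n(S_k)$. Here $\varphi_n\le\varphi\le m$ and $\varphi_n\to\varphi$, where
$$\varphi(u)=E\,|(u,u+g]\cap(0,g']|$$
has total mass $m^2$.

Fix $\gamma>0$. The $j$-step density of $S$ is at most $Cj^{-1/2}$. Uniformly in $u$ and $\gamma\nu\le j\le N$, it equals $b^{-1}\{p_{2j/\nu}(u/b)+o(1)\}$. Consider the sums $\sum\varepsilon\omega_k$ and $\sum\nu^{-1}\psi_\delta(S_k/b)$, with $S$ started at any point $u$. In each, the first $\gamma\nu$ terms have expected total at most $C\gamma^{1/2}+o(1)$, with $C$ free of $\delta$. Their later terms have respective means
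$$\nu^{-1}\{p_{2j/\nu}(u/b)+o(1)\},\qquad \nu^{-1}\{\psi_\delta*p_{2j/\nu}(u/b)+o(1)\}.$$

Put $y_k=\varepsilon\omega_k-\nu^{-1}\psi_\delta(S_k/b)$. Then $\max|y_k|\to0$ uniformly and $\sum E|y_k|\le C$. The conditional mean of $\sum_{l>k}y_l$, given the gaps through $k$, tends uniformly to zero when $n\to\infty$, $\delta\to0$ and $\gamma\to0$ in this order. Expanding the square gives
$$\lim_{\delta\to0}\limsup_nE\Big(\sum y_k\Big)^2=0 .$$
Together with (a), this proves the convergence in law.

Next choose $\gamma$ so that, over any $\gamma\nu$ consecutive steps, $\sum2p\varepsilon\omega_k$ has conditional mean at most $1/2$. Expanding the product and conditioning successively bounds the conditional mean of $\prod(1+2p\varepsilon\omega_k)$ over these steps by $\sum_{j\ge0}2^{-j}=2$. Since $e^{p\varepsilon\omega_k}\le1+2p\varepsilon\omega_k$ for large $n$, the exponential moment is bounded.

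For (iii), the inequality is clear. The exponential bound follows from (b), Hölder's inequality and $Ee^{p(g\wedge D)^2/\nu}\le1+C/\nu$. The variable $V$ counts the pairs of times that share a segment in both paths. Two independent renewal sequences with a common origin regenerate at their common epochs, whose mean spacing is $m^2$. By the renewal–reward theorem, the number of such pairs per unit time converges to a constant, which is finite because $Eg^2<\infty$. Apply this, using (b), to the $(1-2\delta)Nm$ time units next to each outer pin. With probability tending to one, the remaining pairs number at most $\sum_{|k|\le3\delta N}g_k^2$, whose mean is at most $C\delta N$. Let $\delta\to0$. $\square$

LEMMA 3. *Given $B_0$ and $B_T$, the law of $\mathcal Y$ on $(0,T)\times\mathbb R$ has an a.s. positive density $L$ with respect to white noise, and $EL^2=Ee^\Lambda<\infty$. Moreover,*
$$r(\mathcal U_T)\le r(\mathcal R(1))\le r(\mathcal L_T).\tag{2}$$

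PROOF. For a finite family $\mathcal A$ of disjoint rectangles, the density of $(\mathcal Y(A))_{A\in\mathcal A}$ is
$$L_{\mathcal A}=E_B\exp\sum_{A\in\mathcal A}\frac{M_B(A)\xi(A)-M_B(A)^2/2}{|A|},\tag{3}$$
and $EL_{\mathcal A}^2=E\exp\sum_AM_B(A)M_{B'}(A)/|A|$.

Take grids of spatial mesh $\delta$ that exhaust the strip, with time mesh tending to zero. The last exponent tends to $\delta^{-1}$ times the time that $B$ and $B'$ spend in the same spatial cell. Its average over the offset of the spatial grid is $\int\psi_\delta(B-B')\,dt$. The inequalities of Fatou and Jensen give $\sup_{\mathcal A}EL_{\mathcal A}^2\ge Ee^\Lambda$.

Now use the model of Lemma 1 with unit rates, $\sigma^2=\varepsilon\to0$ and $\tau_0=bx$. As an experiment for $x$, it is equivalent to $\mathcal R(1)$ for every $\varepsilon$. Put
$$\xi_n(A)=(\nu b)^{-1/2}\sum_k\int1_{A_n}(k,t)\,dY_k(t).$$
This is $M_n(A)$ plus an independent centered Gaussian field, whose covariance tends to that of $\xi$.

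Let $Z$ be the density of $Y_0,\dots,Y_{N-1}$ under the pinned law, relative to pure noise. By Lemma 2, $EZ^2=Ee^{\varepsilon\Omega}\to Ee^\Lambda<\infty$. For a bounded Lipschitz function $f$ on $\mathbb R^{\mathcal A}$, we obtain
$$E\{Z-f(\xi_n)\}^2\to Ee^\Lambda-2EL_{\mathcal A}f(\xi)+Ef(\xi)^2 .$$
The limit is nonnegative for every $f$, so $EL_{\mathcal A}^2\le Ee^\Lambda$. Hence the martingale $L_{\mathcal A}$ converges in $L_2$ to a density $L$ with $EL^2=Ee^\Lambda$, and
$$E\{Z-f(\xi_n)\}^2\to E\{L-f(\xi)\}^2 .\tag{4}$$

By (3), shifting $\xi$ by a step function $\phi$ multiplies $L$ by a factor between $e^{-T\|\phi\|_\infty}$ and $e^{T\|\phi\|_\infty}$. The event $\{L>0\}$ is thus invariant under a dense space of Cameron–Martin shifts. By the zero–one law and $EL=1$, it has probability one.

Without pinning, $\xi_n$ converges in law to $\mathcal Y$. Any rule in $\mathcal L_T$ can be approximated in $L_1$ by a rule whose decision probabilities are Lipschitz functions of finitely many $\mathcal Y(A)$. Applying such rules to $\xi_n$ proves the second inequality in (2).

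For the first, reveal $\tau_N$. This cannot increase the risk, and $Y_N$ may then be discarded. The risk becomes
$$\int E\,\Phi\big((q_{nj}(z)Z_{j,z})_{j\le q}\big)\,dz .$$
Here $q_{nj}(z)\to p_T(z-x_j)$ is the density of the scaled pin. The conditional density $Z_{j,z}$ differs from the corresponding $Z$ by $o(1)$ in $L_1$. By (4), the integrand converges to the integrand for $\mathcal U_T$. Fatou's lemma completes the proof. $\square$

LEMMA 4. *As $T\to\infty$ through the integers, both $\mathcal L_T$ and $\mathcal U_T$ converge to $\mathcal R(1)$.*

PROOF. By (2), it suffices to show that $r(\mathcal L_T)-r(\mathcal U_T)\to0$. Let $\mathcal D_T$ be the $\sigma$-field observed in $\mathcal L_T$. The densities of $\mathcal U_T$ are positive and are translates of one another, so they are $L_1$-continuous in the parameter. Denote those of $\mathcal U_1$ by $k_y$. The affinity $\alpha(y-y')=\int(k_yk_{y'})^{1/2}$ is then positive and continuous.

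We first show that $B_T$ can be estimated from $\mathcal D_T$ with an error that is tight in $T$. Let $\delta(h)$ be the minimax risk of $\mathcal R(1)$ for the loss $\min(|u|/h,1)$, so that $\delta(h)\to0$ as $h\to\infty$. By (2) and continuity, the Bayes risk in $\mathcal U_T$ for the uniform prior on $[-c,c]$ is at most $\delta(h)$.

Under this prior, given $B_T=z$, the reversed path is a Brownian motion from $z$ conditioned to end in $[-c,c]$. As $c\to\infty$, the conditioning is negligible in total variation, except for a set of $z$ of vanishing probability. Reverse time and translate. We obtain a $\mathcal D_T$-measurable $\hat y$ with $P_{x_1}(|B_T-\hat y|>h)\le2\delta(h)$.

For $T\ge1$, the law of $(\mathcal D_T,B_1,B_T)$ under $x_j$ has density $k_{x_j}/k_{x_1}$ relative to its law under $x_1$. This density does not depend on $T$. Therefore
$$\lim_{h\to\infty}\ \sup_{T\ge1}\ \inf_{\hat y}\ \max_jP_{x_j}(|B_T-\hat y|>h)=0.\tag{5}$$

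Give $j$ the uniform prior, and let $\Pi_T=\Pi_T(B_T)$ be its posterior vector given $\mathcal D_T$ and $B_T$. By the Markov property, $\Pi_{T+1}=E(\Pi_T\mid\mathcal D_{T+1},B_{T+1})$. Hence
$$E|\Pi_T-\Pi_{T+1}|^2=E|\Pi_T|^2-E|\Pi_{T+1}|^2\to0 .$$
Let $y,y'$ be conditionally independent draws from the law of $B_T$ given $\mathcal D_T$, and let $\bar k=E(k_y\mid\mathcal D_T)$. Bayes' formula and the Cauchy–Schwarz inequality give
$$2E|\Pi_T-\Pi_{T+1}|^2=E\Big[|\Pi_T(y)-\Pi_T(y')|^2\int\frac{k_yk_{y'}}{\bar k}\Big]\ge E\big[|\Pi_T(y)-\Pi_T(y')|^2\alpha(y-y')^2\big].$$
By (5), $y-y'$ is tight, so $E|\Pi_T(y)-\Pi_T(y')|^2\to0$. Thus the posteriors $\Pi_T$ and $E(\Pi_T\mid\mathcal D_T)$ merge in $L_2$, and the two Bayes risks merge as well. $\square$

It remains to establish the analogue of (2) for the original model. Fix two-sided pins. Keep the marks $a_k$, $-N\le k<N$, and the observations $X=(X_i:\tau_{-N}<i\le\tau_N)$. Let $P$ be the law of the pinned model. Under $Q$, let these marks and observations all be independent, with laws $\pi$ and $\bar F$. With $k(i)$ denoting the segment that contains $i$, put
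$$Z=\frac{dP}{dQ}=E_{\rm path}\prod_i\{1+H(a_{k(i)},X_i)\},\qquad Z^0=E_Q(Z\mid X).$$
The factor $Z^0$ reflects the dependence within segments and need not tend to 1. We shall see that it carries no information about $\theta$ in the limit.

Let $K(a,a')=\int H(a,x)H(a',x)\,d\bar F(x)$. This kernel has mean zero in each variable, $|K|\le C\varepsilon$ and $EK(a,a)=\varepsilon$. For independent $a,a'$, we have $\kappa:=EK(a,a')^2\le\varepsilon^2$. It is enough to argue along subsequences on which $\nu\kappa$ converges. By Lemma 2(iii), $\kappa V$ then tends in probability to a constant, which we call $\log\Gamma$.

LEMMA 5. *Let $Z_j,Z_j^0$ correspond to $\tau_0=\theta_{nj}$, with common outer pins. Then*
$$E_QZ_j^0Z_l^0\to\Gamma,\qquad \limsup E_QZ_j^2\le\Gamma Ee^\Lambda,\qquad E_Q(Z_j^0)^3=O(1).$$
*Also $E_P(Z^0\mid\text{path})\to\Gamma$ in $L_1$.*

PROOF. Fix two paths, and let $(a_k')$ be an independent copy of the marks. We show that, uniformly in the paths,
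$$\log E\prod_i\{1+K(a_{k(i)},a'_{k'(i)})\}=\kappa V+o(1),\tag{6}$$
$$\log E\prod_i\{1+K(a_{k(i)},a_{k'(i)})\}\le\kappa V+(1+o(1))\varepsilon\Omega+o(1).\tag{7}$$

Regard the marks as vertices. Each nonempty $I_k\cap I_l'$ gives an edge with factor $(1+K)^\ell$, where $\ell=|I_k\cap I_l'|\le D$. In (7) the edge is a loop if $k=l$. No edge is repeated, since $I_k\cap I_l'$ and $I_l\cap I_k'$ cannot both be nonempty when $k\ne l$. There are at most $4N$ edges, and the exponents at any vertex sum to at most $2D$.

Insert the edges one at a time. Each insertion multiplies the expectation by the mean of the new factor, under the law of the marks weighted by the previous factors. Under that law, given all other marks, the two ends of a new non-loop edge are independent. Their densities relative to $\pi$ are $1+O(\varepsilon D)$. Since $K$ is centered in both variables, the means of $K$ and $K^2$ are $O(\varepsilon^3D^2)$ and $\kappa+O(\varepsilon^3D)$. The multiplier is therefore
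$$1+\binom\ell2\kappa+O(\varepsilon^3D^3).$$
For a loop it is $1+\ell\varepsilon\{1+O(\varepsilon D)\}$. As $N\varepsilon^3D^3\to0$, (6) and (7) follow.

Averaging the expectation in (6) over one path gives $E_P(Z^0\mid\text{path})$, and averaging it over both gives $E_QZ_j^0Z_l^0$. In the same way, (7) bounds $E_QZ_j^2$. Lemma 2 supplies the limits and the uniform integrability.

For the third moment, take three paths with independent marks. Integration over $X_i$ gives a nonnegative factor $1+K_i\le e^{K_i}$, where $K_i$ is a centered function of three marks and $|K_i|\le C\varepsilon$. The bounded differences inequality gives
$$Ee^{\sum K_i}\le\exp\Big\{C\varepsilon^2\sum_k(g_k^2+g_k'^2+g_k''^2)\Big\}.$$
Now apply Lemma 2(iii). $\square$

The statistics that carry the information are
$$\xi_n(A)=\beta\sum_{(k,i)\in A_n}H(a_k,X_i),\qquad \beta=(\varepsilon\nu b)^{-1/2}.\tag{8}$$
Here $\beta^2\asymp1/\nu$ and $\beta\varepsilon m\nu=1$. For large $n$, they involve only observations between the outer pins.

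LEMMA 6. *Fix finitely many rectangles.*

(i) *Under $Q$, the conditional law of $\xi_n$ given $X$ converges in probability to the law of $\xi$.*

(ii) *Under $P$, there are i.i.d. marks $\tilde a_k\sim\pi$, independent of $X$ and the path, such that $\xi_n=\tilde\xi_n+M_n+o_p(1)$. Here $\tilde\xi_n$ is (8) computed from the $\tilde a_k$.*

PROOF. (i) A linear combination of the coordinates has the form $\beta\sum_{k,i}\phi_{ki}H(a_k,X_i)$, where $\phi_{ki}$ samples a step function $\phi$. Given $X$, its terms for different $k$ are independent and centered. Its conditional variance is
$$\beta^2\sum_{i,j}w_{ij}K^*(X_i,X_j),\qquad w_{ij}=\sum_k\phi_{ki}\phi_{kj},\quad K^*(x,x')=\int H(a,x)H(a,x')\,d\pi(a).$$
The mean of this expression tends to $\int\phi^2$.

There are $O(\nu)$ relevant indices $i$. Also $w_{ij}=O(b)$, and $w_{ij}=0$ unless $|i-j|\le Cb$. The kernel $K^*$ is centered in each variable, with $EK^*(X_1,X_1)^2\le C\varepsilon$ and $EK^*(X_1,X_2)^2\le\varepsilon^2$. So the variance of the displayed expression is at most
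$$C\beta^4b^2(\nu\varepsilon+\nu b\varepsilon^2)=O(\varepsilon).$$
The expected sum over $k$ of the fourth moments is at most $C\nu\beta^4(b\varepsilon+b^2\varepsilon^2)=O(1/\nu)$. Lyapunov's theorem, applied conditionally, proves (i).

(ii) Condition on the path. The blocks $(a_k,(X_i)_{i\in I_k})$ are independent. The $\chi^2$ distance of a block from $\pi\otimes\bar F^{g_k}$ is at most $(1+C\varepsilon)^D-1$. Given the observations in the block, couple $a_k$ maximally with $\tilde a_k\sim\pi$, and add $\tilde a_k$ to the block. Then $P(\tilde a_k\ne a_k)\le C(\varepsilon D)^{1/2}$.

Write $\xi_n(A)-\tilde\xi_n(A)=\beta\sum_{k,l}u_{kl}$, where
$$u_{kl}=\sum_{i\in I_l:\,(k,i)\in A_n}\{H(a_k,X_i)-H(\tilde a_k,X_i)\}.$$
If $k\ne l$, then $u_{kl}$ has mean zero given either of its two blocks. Terms belonging to different unordered pairs are therefore orthogonal. By Assumption 2, the off-diagonal part has second moment at most
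$$C\beta^2|A_n|\,D\,\varepsilon(\varepsilon D)^{1/2}\le C(\varepsilon D^3)^{1/2}\to0 .$$
For $i\in I_k$ we have $EH(a_k,X_i)=\varepsilon$ and $EH(\tilde a_k,X_i)=0$. Hence the diagonal part has mean $M_n(A)$. Its variance is at most $C\beta^2\nu D^2\varepsilon\to0$. $\square$

PROOF OF THEOREM 2. Since $E_Q(Z^0)^2$ is bounded, the law of $X$ under $P$ is contiguous to its law under $Q$. Lemma 6(i) therefore applies to $\tilde\xi_n$ under $P$. Use Lemmas 6(ii) and 2(i), and integrate over the outer pins. We find that
$$\xi_n\Rightarrow\mathcal Y\quad\text{under }P_{\theta_n}\text{ whenever }\theta_n/b\to x,\tag{9}$$
where $\mathcal Y$ is the two-sided field with parameter $x$. By Assumption 3, $\xi_n$ can be computed from the sample. If $\mathcal E_n$ is the experiment in the theorem and $x_j=t_j/2$, it follows as in Lemma 3 that $\limsup r(\mathcal E_n)\le r(\mathcal L_T^2)$.

For a lower bound, reveal the entire sequence of observations and $\tau_{\pm N}$. Given these pins, the marks and observations outside them are independent of the rest, and their law is free of $\theta$. They may be discarded.

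Let $L$ be the product of the two one-sided densities of Lemma 3 for the limiting pins. Let $f$ be a bounded Lipschitz function of finitely many coordinates, and put $\bar f(u)=Ef(\xi+u)$. Lemmas 5 and 6 give
$$E_Q(Z^0)^2f(\xi_n)^2\to\Gamma Ef(\xi)^2,$$
$$E_QZZ^0f(\xi_n)=E_PZ^0\bar f(M_n)+o(1)\to\Gamma ELf(\xi).$$
The third moment bound provides uniform integrability in both lines. The last limit uses $E_P(Z^0\mid\text{path})\to\Gamma$. Consequently,
$$\limsup E_Q\{Z-Z^0f(\xi_n)\}^2\le\Gamma E\{L-f(\xi)\}^2 .\tag{10}$$

Lemma 5 also shows that $Z_j^0-Z_1^0\to0$ in $L_2(Q)$. For nonnegative $f_j$ and $w_j$, homogeneity and Lemma 6(i) give
$$E_Q\Phi\big((w_jZ_1^0f_j(\xi_n))_j\big)=E_QZ_1^0\,\Phi\big((w_jf_j(\xi_n))_j\big)\to E\Phi\big((w_jf_j(\xi))_j\big).$$
Letting $f_j$ approach $L_j$ in (10), we get $E_Q\Phi((w_jZ_j)_j)\to E\Phi((w_jL_j)_j)$. Take $w_j$ to be the limiting density of the scaled pins under $x_j$. The local limit theorem and Fatou's lemma now yield $\liminf r(\mathcal E_n)\ge r(\mathcal U_T^2)$.

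Let $T\to\infty$. By Lemma 4, both bounds tend to the risk in $\mathcal R(2)$ with parameter $x$. This is $\mathcal R(1)$ with parameter $t=2x$. $\square$

**4. Efficient estimators.** Let $\rho$ be a bounded, continuous, bowl-shaped loss function, and let $R(\rho)$ be its minimax risk in $\mathcal R(1)$. This is the risk of the best invariant estimator described by Ritov (1990). As in that paper, the change is known to lie in a local neighborhood. Risks below include the average over the marks and the gaps.

THEOREM 3. *Under Assumptions 1–3,*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{|\theta|\le c/J_n}E_\theta\,\rho\big(J_n(\hat\theta-\theta)\big)=R(\rho),$$
*where the infimum is over possibly randomized estimators. The same holds with $\limsup$ in place of $\liminf$.*

PROOF. The lower bound is the asymptotic minimax theorem [Le Cam (1986)] applied to Theorem 2.

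For the upper bound, fix $c$ and $\delta>0$. By (2), total variation distances in $\mathcal L_T$ are at most those in $\mathcal R(1)$. Risks in $\mathcal L_T^2$ for the loss $\rho(2(d-x))$ are therefore equicontinuous in $x$, uniformly over $T$ and over all rules. Choose a sufficiently fine finite net $\Theta$ of $[-c/2,c/2]$.

By Lemma 4 and the minimax theorem on $\Theta$, for large $T$ there is a rule $d$ in $\mathcal L_T^2$ with risk at most $R(\rho)+\delta$ on the whole interval. By approximation, we may assume that $d$ takes finitely many values, with probabilities that are Lipschitz functions of finitely many $\mathcal Y(A)$. Put $\hat\theta=b\,d(\xi_n)$. Since (9) holds along every convergent sequence $\theta_n/b$, the maximal risk of $\hat\theta$ has upper limit at most $R(\rho)+\delta$. $\square$

For truncated quadratic losses, $R(\rho)$ increases to $16\zeta(3)$ as the truncation is removed. In this sense, the efficient mean squared error is
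$$\frac{16\zeta(3)}{J_n^2}=\frac{4\zeta(3)\,v^2}{m^4\varepsilon_n^2}.$$
The estimator just constructed uses the gap law only through $m$ and $v$.

**5. Unknown $\mathcal F$.** We now let the distributions come from an unknown family. No observation comes with the label of its segment.

ASSUMPTION 4. The law $\pi$ is fixed and nondegenerate on a finite subset of $\mathbb R$. Mark $a$ has distribution $F_{\eta_na}$, where $0<\eta_n\to0$. Here $\mathcal F=\{F_\eta\}$ is a dominated family on $\mathbb R$, defined near $\eta=0$ and differentiable there in quadratic mean, with Fisher information $I(\mathcal F)>0$.

Let $w(a)$ be the standardized mark, and put $u(x)=E\,w(a)H(a,x)$. Norms of functions are taken in $L_2(\bar F)$ or $L_2(\pi\otimes\bar F)$. Write $f_a$ and $\bar f$ for the densities of $F_{\eta_na}$ and $\bar F$, and $\dot s$ for the derivative at 0 of the square root density $s_\eta$. Then
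$$\bar f^{1/2}H(a,\cdot)=\sum_{a'}\pi(a')\,(f_a^{1/2}-f_{a'}^{1/2})\,\frac{f_a^{1/2}+f_{a'}^{1/2}}{\bar f^{1/2}} .$$
The fraction is bounded and tends to 2 in $F_0$-probability, while $\dot s=0$ a.e. where $s_0=0$. Hence $\bar f^{1/2}H(a,\cdot)/\eta_n\to2(a-Ea)\dot s$ in $L_2$. It follows that
$$\varepsilon_n\sim\eta_n^2\operatorname{Var}(a)I(\mathcal F),\qquad \|H-w\otimes u\|^2=o(\varepsilon),\tag{11}$$
and that $u/\sqrt\varepsilon$ can be approximated, for all large $n$, by a fixed step function to any accuracy. In particular, $2\varepsilon_n\sim\eta_n^2E(a_1-a_0)^2I(\mathcal F)$. This is the average information of an isolated change mentioned in Section 1.

Fix nested finite partitions of $\mathbb R$ that generate the Borel sets, and integers $s=s_n\to\infty$. Use the finest partition with at most $s$ cells, and let $e(x)$ be its vector of cell indicators.

From the observations with $n/2<i\le n$, compute the mean $\hat p$ of the $e(X_i)$ and their symmetrized lag-one covariance matrix $\hat\Sigma$. Let $\mathbf W=\operatorname{diag}(\hat p_j+s^{-2})^{-1/2}$. Let $\hat\varepsilon$ be the largest eigenvalue of $\mathbf W\hat\Sigma\mathbf W/(1-1/m)$, and let $\hat z$ be a corresponding eigenvector with $|\hat z|^2=\hat\varepsilon$. Define
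$$\hat u(x)=\hat z^{\mathsf T}\mathbf W\{e(x)-\hat p\}.$$
Let $\hat\xi_n$ be (8) with $w\otimes\hat u$ in place of $H$, and with $\hat\varepsilon$ in place of $\varepsilon$ in $b$, $\nu$, $\beta$ and $A_n$. Whenever these quantities are undefined, we estimate $\theta$ by 0.

THEOREM 4. *Fix $\rho$ as in Section 4, $c<\infty$, $\delta>0$ and $s_n\to\infty$, and suppose that $\pi$, $m$ and $v$ are known. There are randomized estimators $\hat\theta_n$, depending on neither $\mathcal F$ nor $\eta_n$, such that*
$$\limsup_n\ \sup_{|\theta|\le c/J_n}E_\theta\,\rho\big(J_n(\hat\theta_n-\theta)\big)\le R(\rho)+\delta$$
*whenever Assumptions 1 and 4 hold and $n\eta_n^4/s_n^6\to\infty$.*

PROOF. Assumptions 2 and 3 hold by finiteness of the mark set and (11). We work along any sequence with $\theta_n/b\to x$.

We begin with $\hat u$. Let $p=\int e\,d\bar F$, and let $\Sigma$ be the covariance matrix of $\int e\,dF_{\eta_na}$ under $a\sim\pi$. Given the path, adjacent vectors $e(X_i)$ have covariance $\Sigma$ within a segment and zero across a boundary. The fraction $q_n$ of pairs of the first kind tends in probability to $1-1/m$.

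The Efron–Stein inequality over the independent blocks gives each of the relevant averages conditional variance at most $Cn^{-2}\sum g_k^2=O_p(1/n)$. The sum is over the segments that meet $(n/2,n]$. Therefore
$$|\hat p-p|=O_p\big((s/n)^{1/2}\big),\qquad \|\mathbf W(\hat\Sigma-q_n\Sigma)\mathbf W\|=O_p(s^3n^{-1/2})=o_p(\varepsilon).$$

Consider the operator $\mathcal W\phi=\mathbf W\int e\phi\,d\bar F$. Its norm is at most $1+o_p(1)$. The operator $\mathcal W^*\mathcal W$ averages over cell $j$ and multiplies by $p_j/(\hat p_j+s^{-2})$. On a fixed step function, its squared error is $O(1/s)+o_p(1)$. Thus $\|\mathcal W^*\mathcal Wu-u\|=o_p(\sqrt\varepsilon)$.

With $z=\mathcal Wu$, (11) now gives $\mathbf W\Sigma\mathbf W=zz^{\mathsf T}+o_p(\varepsilon)$ and $|z|^2/\varepsilon\to_p1$. Perturbation of this rank-one matrix shows that, for a random sign $\varsigma$,
$$\hat\varepsilon/\varepsilon\to_p1,\qquad \|\varsigma\hat u-u\|=o_p(\sqrt\varepsilon),\qquad \int\hat u\,d\bar F=\hat z^{\mathsf T}\mathbf W(p-\hat p)=o_p(\varepsilon).\tag{12}$$

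Next we show that
$$\varsigma\hat\xi_n(A)-\xi_n(A)\to_p0 .\tag{13}$$
Condition on the path and on the observations used for $\hat u$. With probability tending to one, the blocks entering the two sums have lengths at most $D$ and contain none of those observations.

Let $G$ be any kernel centered in each variable. Let $\mathcal S$ be a set of pairs $(k,i)$ from these blocks, and let $\mathcal S_0$ consist of its pairs with $i\in I_k$. The block decomposition of Lemma 6(ii) gives
$$E\Big\{\sum_{\mathcal S}G(a_k,X_i)-|\mathcal S_0|\langle G,H\rangle\Big\}^2\le C(|\mathcal S|+D|\mathcal S_0|)\|G\|^2 .\tag{14}$$
Indeed, for distinct $i,j\in I_l$ with $l\ne k$, the covariance of $G(a_k,X_i)$ and $G(a_k,X_j)$ is $E\langle G(a_k,\cdot),H(a_l,\cdot)\rangle^2\le\varepsilon\|G\|^2$, and $\varepsilon D\to0$.

Apply (14) on the estimated index set $\hat A_n$, with $G=\varsigma w\otimes(\hat u-\int\hat u\,d\bar F)-H$. This kernel has norm $o_p(\sqrt\varepsilon)$. Apply it also with $G=H$ on the two differences between $\hat A_n$ and $A_n$. For these sets, $|\mathcal S|=o_p(\nu b)$ and, by Lemma 2(i), $|\mathcal S_0|=o_p(\nu)$. After multiplication by $\beta$, all three sums are $o_p(1)$. The constant removed from $\hat u$ contributes $O_p(\beta b\sqrt\nu)\,o_p(\varepsilon)=o_p(1)$. This proves (13).

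It remains to recover the sign. Let $L_x$ now denote the density of $\mathcal L_T^2$, and put $h_T=EL_x^{1/2}$, which does not depend on $x$. By (3), the finite-dimensional densities $L_{x,\mathcal A}$ increase in each of the independent coordinates $\xi(A)$. Harris' inequality and a passage to the limit give
$$E\{L_x(\xi)L_{x'}(-\xi)\}^{1/2}\le h_T^2\le E\{L_0(\xi)L_y(\xi)\}^{1/2}$$
for all $x,x',y$. By Lemma 4, the right side tends to $e^{-|y|/4}$ as $T\to\infty$. Since $y$ is arbitrary, $h_T\to0$.

Take the net $\Theta$ and the rule $d$ from the proof of Theorem 3, with $\delta/2$ in place of $\delta$. Put
$$\bar L=\sum_{x\in\Theta}L_{x,\mathcal A},\qquad \mathcal O=\{\xi:\bar L(\xi)>\bar L(-\xi)\}.$$
The set $\mathcal O$ is open and disjoint from $-\mathcal O$. For $x\in\Theta$,
$$P_x(\mathcal Y\notin\mathcal O)\le E\{\bar L(\xi)\bar L(-\xi)\}^{1/2}\le|\Theta|^2h_T^2+o(1)$$
as $\mathcal A$ is refined. Choose first $\Theta$, then $T$, and then $\mathcal A$. By equicontinuity, this probability can be made arbitrarily small, uniformly for $|x|\le c/2$.

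Define $\hat\theta_n=\hat b\,d(\hat\xi_n)$ if $\hat\xi_n\in\mathcal O$, and $\hat\theta_n=\hat b\,d(-\hat\xi_n)$ otherwise. Whenever $\varsigma\hat\xi_n\in\mathcal O$, the rule is applied to $\varsigma\hat\xi_n$. The theorem follows from (9), (12), (13) and the boundedness of $\rho$. $\square$
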